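# Homotopy Dependence and Bias Mitigation in Stochastic Particle Flow Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Daum derived particle flows along the homotopies $p_0^{\alpha(\lambda)}p_1^{\beta(\lambda)}$. For Gaussian densities every such homotopy delivers the posterior, so it can be tuned freely for numerical purposes. We ask what the homotopy does to the output when the same drift is applied, particle by particle, to a non-Gaussian problem. For smooth, strongly log-concave densities with bounded log-Hessians, we determine when it has no effect on the flow with exact Hessians. Without diffusion, this happens if and only if prior and posterior form a product of conjugate pairs. With a constant positive definite diffusion, it happens if and only if both are Gaussian.

We then show that the dependence can be used to remove the bias of the locally linearized flow. Take a Gaussian prior, Gaussian noise, and a real analytic Lipschitz sensor whose Taylor coefficients at the prior mean avoid an algebraic hypersurface. For every $\varepsilon>0$ and every constant diffusion, including zero, a single homotopy brings the mean total variation error below $\varepsilon$. It lies within $\varepsilon$ of the straight line and does not depend on the measurement. We verify explicit sufficient conditions for a slant range sensor. These are existence results for the continuous flow, and they give no bound on computational cost.

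**Keywords.** particle flow filters, nonlinear filtering, homotopy, bias, conjugate priors, ensemble controllability

## 1. Introduction

Let $p_0$ be a prior density on $\mathbb R^n$, $h$ a likelihood, and $p_1\propto p_0h$ the posterior. Particle flow filters [1] move samples from $p_0$ to $p_1$ along a curve of densities. Dai and Daum [2] considered the curves

$$p(x,\lambda)\propto p_0^{\alpha(\lambda)}(x)\,p_1^{\beta(\lambda)}(x),\qquad (\alpha,\beta)(0)=(1,0),\quad(\alpha,\beta)(1)=(0,1),\tag{1}$$

and gave a drift for each of them in terms of gradients and Hessians. They proved that the particles have density (1) when $p_0$ and $p_1$ are Gaussian. The homotopy is then a purely numerical parameter. They normalized it by $\alpha+\beta=1$, optimized it against stiffness, and tested the result on a nonlinear sensor.

For a nonlinear sensor the drift is only approximate, and the argument that all homotopies give the same output no longer applies. This raises two questions. For which problems is the output law independent of the homotopy? When it is not, which laws can be produced, and is the true posterior among them?

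Under two-sided Hessian bounds, we answer the first question by two rigidity theorems. For the second, we show that the locally linearized flow of a generic analytic Lipschitz sensor, with Gaussian prior and noise, can approximate every density. One homotopy can moreover approximate the posterior for all measurements outside a set of small probability. The mechanism is the degree of freedom $\alpha+\beta$. It does not affect the condition number studied in [2], but in general it does affect the output.

The bias of locally linearized flows is well known. Bunch and Godsill [3] and Li and Coates [4] correct it by importance weights, and Servadio [5] reduces it by using higher order expansions. We keep the drift formula and use no weights. Paths and schedules have been optimized for parallel tempering, within the family (1) [6], and for transport flows [7, 8]. In those works the underlying exact dynamics have the correct target, and the path affects efficiency only. To our knowledge, the dependence of the output law on the homotopy has not been studied.

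The closest methods come from ensemble control [9, 10]. Agrachev and Sarychev [10] approximate diffeomorphisms uniformly on compact sets when the Lie algebra of the control fields has a suitable density property, and they design systems with that property. Ruiz-Balet and Zuazua [11] steer densities with neural vector fields. We borrow the Lie bracket viewpoint of [9, 10]. Here, however, there are only two vector fields, and the filter dictates both. The work lies in deciding what they generate.

Section 2 rewrites the flow and characterizes homotopy independence. Section 3 treats bias mitigation, Section 4 works out a range sensor, and Section 5 concludes. The proofs are collected in the Appendix.

*Notations.* The Jacobian of a map is $D\phi$, the Hessian of a function is $\nabla^2V$, and $\mathcal N$ denotes a Gaussian law. The image of a law $\rho$ under $\phi$ is $\phi_\#\rho$, and $TV$ is half the $L^1$ distance. For vector fields, $e^{tY}$ is the flow of $Y$, $\phi^*Y=(D\phi)^{-1}Y\circ\phi$, and $[Y,Y']=(DY')Y-(DY)Y'$. We write $\mathcal P_k$ for the homogeneous polynomial vector fields of degree $k$, and $\mathcal P=\bigoplus_{k\ge0}\mathcal P_k$. The standard basis is $e_1,\dots,e_n$.

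## 2. Homotopy Independence of Stochastic Particle Flows

A *homotopy* is a continuously differentiable pair $\alpha,\beta\ge0$ with $\alpha+\beta>0$ and the boundary values in (1). Put

$$b=\frac{\beta}{\alpha+\beta},\qquad e^{-2\tau}=\alpha+\beta,\qquad V_0=-\log p_0,\qquad U=-\log h,\qquad V_b=V_0+bU.$$

A homotopy is then a path $\Gamma=(b,\tau)$ in $[0,1]\times\mathbb R$ from $(0,0)$ to $(1,0)$, and $p\propto\exp(-e^{-2\tau}V_b)$.

Let $B(x)$ be the matrix that the filter uses for $\nabla^2U$, and put $H_b=\nabla^2V_0+bB$. Since $\alpha\dot\beta-\dot\alpha\beta=e^{-4\tau}\dot b$, the flow of [2, Theorem 2.1] reads

$$dx=\Big[\dot b\,X_b(x)+\dot\tau\,N_b(x)-\tfrac12e^{-2\tau}Q\nabla V_b(x)\Big]d\lambda+q\,dw_\lambda,\qquad x(0)\sim p_0,\tag{2}$$

$$N_b=H_b^{-1}\nabla V_b,\qquad X_b=H_b^{-1}\big(\tfrac12BN_b-\nabla U\big).\tag{3}$$

Here $w$ is a standard Brownian motion, and $Q=qq^T$ is constant throughout the paper. The *output law* $\nu_\Gamma$ is the law of $x(1)$. We consider two ways of evaluating (3) at a particle.

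**(A1) Hessian flow.** The functions $V_0,V_1$ are smooth, $cI\le\nabla^2V_i\le CI$ for $i=0,1$ and some constants $0<c\le C$, and $B=\nabla^2U$.

**(A2) Linearized flow.** The prior is $\mathcal N(0,I)$, and the measurement is $z=g(x)+\mathcal N(0,I)$, where $g:\mathbb R^n\to\mathbb R^d$ is real analytic with bounded Jacobian. Here $U=\frac12|g-z|^2$ and $B=Dg^TDg$.

The flow is equivariant under affine changes of variables, so (A2) covers all nondegenerate Gaussian priors and noises. It allows multimodal posteriors. For $Q=0$ and the straight line, it gives the exact Daum–Huang flow linearized at each particle [3, 4]. Under either assumption the drift is smooth with linear growth, so (2) has global solutions.

For $Q=0$, any path $\Gamma$ in the strip defines a diffeomorphism $T_\Gamma$, which does not depend on the parametrization. Polygonal paths are allowed, since they can be made to stop at their corners. Let $T_b$ be the map of the segment from $(0,0)$ to $(b,0)$, and put $\hat N_b=T_b^*N_b$.

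**Lemma 2.1.** *Assume (A1) or (A2). For $Q=0$, the variable $\xi=T_b^{-1}(x)$ satisfies*

$$\dot\xi=\dot\tau\,\hat N_b(\xi).\tag{4}$$

*If $p_0=\mathcal N(0,I)$, then $\hat N_0(x)=x$ and*

$$\Omega(x):=\partial_b\hat N_b(x)\big|_{b=0}=(\nabla^2U-B)x-\tfrac12\Big(\sum_ix_i\partial_iB\Big)x,\tag{5}$$

$$\hat N_b(0)=-\tfrac12b^2Sv+O(b^3),\qquad\text{where } S=D\Omega(0),\quad v=\nabla U(0).\tag{6}$$

By (4), all homotopies with $\alpha+\beta=1$ give the same map $T_1$ when $Q=0$. The effect of varying $\alpha+\beta$ is governed by the dependence of $\hat N_b$ on $b$.

**Theorem 2.1.** *Assume (A1) and $Q=0$. The following are equivalent.*

1. *The law $\nu_\Gamma$ is the same for all homotopies.*
2. *The map $T_\Gamma$ is the same for all homotopies.*
3. *The eigenvalues of $(\nabla^2V_0)^{-1}\nabla^2V_1$ do not depend on $x$.*
4. *After an invertible linear change of variables, $x$ splits into blocks $x^1,\dots,x^k$ such that, for some densities $\varphi_j$, numbers $t_j>0$ and a vector $a$,*
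$$p_0(x)=\prod_j\varphi_j(x^j),\qquad p_1(x)\propto e^{a^Tx}\prod_j\varphi_j(x^j)^{t_j}.\tag{7}$$

On each block, (7) has the form of the update of a Diaconis–Ylvisaker conjugate prior [12]. The theorem does not say that the common output is the posterior. With nondegenerate diffusion, or with a linearized scalar sensor, only the Gaussian case remains.

**Theorem 2.2.**

1. *Assume (A1) and fix $Q>0$. Then $\nu_\Gamma$ is the same for all homotopies if and only if $p_0$ and $p_1$ are Gaussian.*
2. *Assume (A2) with $d=1$, and fix $z$ and $Q\ge0$. Then $\nu_\Gamma$ is the same for all homotopies if and only if $g$ is affine.*

In these settings, therefore, the Gaussian hypothesis of [2, Theorem 2.2] is necessary even for the different homotopies to agree with one another.

## 3. Bias Mitigation through General Homotopy

Consider first the linearized flow. A subscript $z$ indicates dependence on the measurement. The objects in Lemma 2.1 are explicit. For instance,

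$$S_z=\sum_i(g_i(0)-z_i)\nabla^2g_i(0),\qquad v_z=Dg(0)^T(g(0)-z).$$

The distance between two homotopies means the uniform distance between the pairs $(\alpha,\beta)$.

**Theorem 3.1.** *Assume (A2). Let $Z\subset\mathbb R^d$ be compact, and assume the following.*

**(A3)** *For each $z\in Z$:*

- *(i) the vectors $S_zv_z,\dots,S_z^nv_z$ are linearly independent;*
- *(ii) the matrices $D\Omega_z(x)$, $x\in\mathbb R^n$, generate $\mathbb R^{n\times n}$ as a Lie algebra;*
- *(iii) $\operatorname{div}\Omega_z$ is not an affine function.*

**(A4)** *For distinct $z,z'\in Z$, no invertible matrix $A$ satisfies both $Av_z=v_{z'}$ and $A\Omega_z(x)\equiv\Omega_{z'}(Ax)$.*

*Let $\pi_z$, $z\in Z$, be any $L^1$-continuous family of probability densities. Then for every $Q\ge0$, every homotopy $\Gamma_0$ and every $\varepsilon>0$, there is a homotopy $\Gamma$ within $\varepsilon$ of $\Gamma_0$ such that*

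$$\sup_{z\in Z}TV(\nu_{\Gamma,z},\pi_z)<\varepsilon.$$

For a single measurement, (A4) is void. The next theorem shows that the assumptions are generic, and takes the posteriors $p_{1,z}$ as targets.

**Theorem 3.2.** *For all $n,d\ge1$ there is a nonzero polynomial $\Delta$ in the Taylor coefficients of $g$ at $0$ of order at most $2d+3$ with the following property. Assume (A2) and $\Delta(g)\ne0$. Then (A3) and (A4) hold on an open set of measurements of full Lebesgue measure. For every $Q\ge0$ and $\varepsilon>0$ there is a homotopy $\Gamma$, independent of $z$ and within $\varepsilon$ of the straight line, such that*

$$E\big[TV(\nu_{\Gamma,z},p_{1,z})\big]<\varepsilon,\tag{8}$$

*where the expectation is over the measurement.*

The Hessian flow is similarly flexible for a fixed generic likelihood when $n\ge2$. In one dimension its deterministic version has a bias floor, which can be computed exactly.

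**Theorem 3.3.** *Assume (A1), with $p_0=\mathcal N(0,I)$ and $U$ real analytic.*

1. *For each $n\ge2$ there is a nonzero polynomial in finitely many derivatives of $U$ at $0$ such that the following holds whenever it does not vanish. For every $Q\ge0$, density $\pi$, homotopy $\Gamma_0$ and $\varepsilon>0$, some homotopy $\Gamma$ within $\varepsilon$ of $\Gamma_0$ has $TV(\nu_\Gamma,\pi)<\varepsilon$.*
2. *Let $n=1$ and $Q=0$, and let $x^*$ be the posterior mode. With no genericity assumption,*
$$\inf_\Gamma TV(\nu_\Gamma,p_1)=\Big|\int_{-\infty}^{x^*}p_1\,dx-\frac12\Big|.\tag{9}$$

**Remark 3.1.** The homotopies we construct follow $\Gamma_0$ and then make small, fast loops at its endpoint. For $Q=0$, oscillation cannot be avoided near the straight line. By (4), the variable $e^{-\tau\hat N_b}(\xi)$ moves under a field of size $O(|\tau\dot b|)$ in $C^1$ on compact sets. Hence $T_\Gamma\to T_1$ if $\tau\to0$ uniformly while $\int|\dot b|\,d\lambda$ stays bounded.

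**Remark 3.2.** The homotopy in Theorem 3.2 depends on the prior, the sensor and $Q$. There is an obstruction to removing the dependence on the model. The fields (3) are unchanged when $V_0$, $U$ and $B$ are all multiplied by $\gamma>0$, and a diffeomorphism preserves $TV$. So for $Q=0$, the errors of one homotopy on $(p_0,p_1)$ and on the normalized pair $(p_0^\gamma,p_1^\gamma)$ sum to at least $|TV(p_0,p_0^\gamma)-TV(p_1,p_1^\gamma)|$.

## 4. An Example

A target has position $\xi\sim\mathcal N(\bar\xi,P)$ in $\mathbb R^n$, with $P>0$. A sensor at height $a>0$ above the origin measures its slant range with unit noise variance. With $\xi=\bar\xi+P^{1/2}x$,

$$g(x)=\sqrt{a^2+|\xi|^2},\qquad g\nabla^2g+\nabla g\nabla g^T=P.\tag{10}$$

Thus (A2) holds. Suppose that $P$ has distinct eigenvalues and that $\bar\xi$ has a nonzero component along each eigenvector. Put $r=g(0)$, $j=\nabla g(0)=P^{1/2}\bar\xi/r$ and $K=\nabla^2g(0)=(P-jj^T)/r>0$. We check that (A3) and (A4) hold whenever

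$$z/r\notin\{3/4,\ 1,\ 9/8,\ 3/2\}.\tag{11}$$

For any scalar sensor, (5) becomes

$$\Omega=\big(g-z-\tfrac12x^T\nabla g\big)\nabla^2g\,x-\tfrac12(x^T\nabla^2g\,x)\nabla g.\tag{12}$$

*Conditions (i) and (A4).* We have $S=(r-z)K$ and $v=(r-z)j$. The vector $j$ is cyclic for $P$, hence for the invertible matrix $K$. This gives (i). A matrix $A$ as in (A4) would make $S_z$ and $S_{z'}$ similar, but their traces differ.

*Condition (ii).* Differentiating (10) gives $r\nabla^3g(0)[x,x]=-2(j^Tx)Kx-(x^TKx)j$. The quadratic part of (12) is therefore

$$\omega_2(x)=\mu_1(j^Tx)Kx-\tfrac12\mu_2(x^TKx)j,\qquad\mu_1=\frac{2z}r-\frac32,\quad\mu_2=3-\frac{2z}r.$$

By (11), $\mu_1$ and $\mu_2$ are nonzero and distinct. The span of the matrices $D\Omega(x)$ contains $S$ and all $D\omega_2(x)$. The span of the latter matrices together with $S$ contains $\mu_1uj^T-\mu_2ju^T$ for every vector $u$. Taking $u=j$ gives $jj^T$. For $u\perp j$, the commutator with $jj^T$ gives $\mu_1uj^T+\mu_2ju^T$. We thus obtain $uj^T$ and $ju^T$, and these generate all matrices together with $jj^T$.

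*Condition (iii).* We have

$$\nabla^2g\,x=g^{-1}P^{1/2}(I-\xi\xi^T/g^2)(\xi-\bar\xi)=O(1/g),$$

because $(I-\xi\xi^T/g^2)\xi=a^2\xi/g^2$. So $\Omega$ is bounded. If its divergence were affine, averaging over large balls centered at $0$ would give $\operatorname{div}\Omega(0)=0$. But $\operatorname{div}\Omega(0)=(r-z)\operatorname{tr}K\ne0$.

Theorem 3.1 now applies to every compact set of measurements satisfying (11). Such sets have probability arbitrarily close to one, so (8) holds for this sensor. For instance, take the prior of [2], with $\bar\xi=(3,5)^T$ and $P=\operatorname{diag}(1000,2)$, and let $a=\sqrt2$. The only excluded measurements are $4.5$, $6$, $6.75$ and $9$.

## 5. Conclusions

Outside the Gaussian case, the homotopy is part of the estimator. Under (A1), the deterministic output ignores it only for products of conjugate pairs, and the output with nondegenerate diffusion only for Gaussians. Under (A2), a generic sensor allows the mean bias to be made arbitrarily small by a homotopy chosen before the measurement arrives.

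We have not estimated the length of that homotopy or the number of integration steps it requires. The trade-off between this length and the remaining bias is a natural counterpart of the optimal control problem in [2], and we leave it open.

## Appendix

We begin with five lemmas. Convergence of maps always means $C^1$ convergence on compact sets. Under (A1), $Z$ is a single point.

**Lemma A.1.** *Let $\phi_k\to\phi$ be diffeomorphisms of $\mathbb R^n$, and let $\rho_k\to\rho$ be probability densities converging in $L^1$. Then $TV(\phi_{k\#}\rho_k,\phi_\#\rho)\to0$.*

**Proof.** Diffeomorphisms preserve $L^1$ distances, so we may assume that $\rho_k=\rho$ is continuous. With $\pi=\phi_\#\rho$, the densities $(\pi\circ\phi_k)|\det D\phi_k|$ converge pointwise to $\rho$. Apply Scheffé's lemma. Q.E.D.

Applied along sequences $z_k\to z$, the lemma also gives uniform convergence for continuous families indexed by $Z$.

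**Lemma A.2.** *Assume (A1) or (A2). Let the paths $\Gamma_-,\Gamma_0,\Gamma_+$ be parametrized on $[0,1]$, have zero velocity at their ends, and concatenate to a path from $(0,0)$ to $(1,0)$. Let $\Gamma^\eta$ traverse them on $[0,\eta]$, $[\eta,1-\eta]$ and $[1-\eta,1]$. Let $\mathcal K$ be the action on laws of (2) along $\Gamma_0$. As $\eta\to0$,*

$$\nu_{\Gamma^\eta}\to(T_{\Gamma_+})_\#\,\mathcal K\,(T_{\Gamma_-})_\#\,p_0$$

*in total variation, uniformly in $z\in Z$. The limit has a density that is $L^1$-continuous in $z$.*

**Proof.** Fix the Brownian path. After rescaling to unit time, a piece of duration $\ell$ solves

$$x(s)=x(0)+\int_0^s\big[\dot bX_b+\dot\tau N_b-\tfrac\ell2e^{-2\tau}Q\nabla V_b\big]ds'+\zeta(s),$$

with $\zeta$ continuous. This is an ordinary differential equation for $x-\zeta$, smooth in the state and of linear growth. Its solution map is a diffeomorphism that depends continuously on $(\ell,\zeta,z)$, with the uniform norm on $\zeta$. On the outer pieces $(\ell,\zeta)\to(0,0)$, and on the middle piece $(\ell,\zeta)\to(1,qw)$. Apply Lemma A.1 and average over the Brownian path by dominated convergence. Q.E.D.

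**Lemma A.3.** *Let $D\subset\mathbb R^n$ be open and connected, and let $\rho_z,\pi_z$ be $L^1$-continuous families of probability densities on $D$. For each $\varepsilon>0$ there is a finite composition $\psi_z$ of time-one maps with $\sup_zTV(\psi_{z\#}\rho_z,\pi_z)<\varepsilon$. The fields can be taken smooth, continuous in $z$, and supported in one compact subset of $D$.*

**Proof.** We use Moser's method [13]. By a partition of unity on $Z$, we may assume that $\rho_z=\sum c_i(z)\rho_i$ and $\pi_z=\sum c_i(z)\pi_i$ are finite convex combinations of densities in $C_c^\infty(D)$. Since $D$ is connected, $\rho_i-\pi_i=\operatorname{div}u_i$ for some $u_i\in C_c^\infty(D,\mathbb R^n)$. Choose $\kappa\ge0$ in $C_c^\infty(D)$ with small integral, positive on the supports of the $u_i$. By the continuity equation, the time-dependent field

$$\frac{\sum_ic_i(z)u_i}{(1-t)\rho_z+t\pi_z+\kappa},\qquad0\le t\le1,$$

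carries $\rho_z+\kappa$ to $\pi_z+\kappa$. Approximate it by a field that is piecewise constant in $t$, and use Lemma A.1. Q.E.D.

The next lemma is classical in the theory of Lie algebras of vector fields. We include a short proof.

**Lemma A.4.** *Let $\mathfrak g\subset\mathcal P$ be a Lie algebra.*

1. *If $n\ge2$ and $\mathcal P_2\subset\mathfrak g$, then $\mathcal P_k\subset\mathfrak g$ for all $k\ge2$.*
2. *If $\mathfrak g$ contains $\mathcal P_0$, $\mathcal P_1$, and a homogeneous field of degree at least three with nonzero divergence, then $\mathfrak g=\mathcal P$.*

**Proof.** (1) Suppose that $\mathcal P_k\subset\mathfrak g$ for some $k\ge2$, and let $m\ne x_1^{k+1}$ be a monomial of degree $k+1$. Factor $x_1m=\phi\psi$ into monomials of degrees $2$ and $k$, with $x_1$-degrees $s$ and $t$. At least two values of $s$ are possible, so we can arrange $s\ne t$. Then $[\phi e_1,\psi e_1]=(t-s)me_1$. The same holds for every coordinate. The remaining monomial fields come from

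$$[x_1^2e_2,\ x_1^{k-1}x_2e_1]=x_1^{k+1}e_1-2x_1^kx_2e_2.$$

(2) Brackets with constant fields are partial derivatives, so $\mathfrak g$ contains a cubic field with nonzero divergence. For $Y\in\mathcal P_k$, direct expansion gives

$$\sum_{i,j}\big[x_ie_j,[x_je_i,Y]\big]=(k^2-k+nk+n)Y-2(\operatorname{div}Y)x.\tag{13}$$

Hence $\phi x\in\mathfrak g$ for some nonzero quadratic form $\phi$. We have $[Ax,\phi x]=(\nabla\phi^TAx)x$, and linear fields act irreducibly on quadratic forms. So $\phi x\in\mathfrak g$ for every quadratic form $\phi$.

The field $\partial_i(\phi x)=\phi e_i+(\partial_i\phi)x$ has divergence $(n+2)\partial_i\phi$. By (13), both summands lie in $\mathfrak g$, so $\mathcal P_2\subset\mathfrak g$. For $n\ge2$, apply part (1). For $n=1$, use $[x^2,x^k]=(k-2)x^{k+1}$ for $k\ge3$. Q.E.D.

For the last lemma, fix $\delta\in(0,1)$. For $0<\sigma<\delta$, let $\mathcal G_\sigma$ consist of the $z$-dependent maps

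$$e^{t_k\hat N_{b_k}}\circ\dots\circ e^{t_1\hat N_{b_1}},\qquad b_i\in[1-\delta,1],\quad|t_1+\dots+t_i|\le\sigma,\quad\sum_{i=1}^kt_i=0,\tag{14}$$

where the $b_i$ and $t_i$ do not depend on $z$. Each $\mathcal G_\sigma$ is a group, and so is their union $\mathcal G$. By (4), for $\phi\in\mathcal G$ the map $T_1\phi T_1^{-1}$ is the map of a loop based at $(1,0)$ and contained in $[1-\delta,1]\times[-\delta,\delta]$.

Let $\mathcal X=C(Z,C^\infty(\mathbb R^n,\mathbb R^n))$, with uniform convergence of each $x$-derivative on compact sets.

**Lemma A.5.** *Assume (A2), or the hypotheses of Theorem 3.3. There is a closed Lie subalgebra $\mathfrak h\subset\mathcal X$ with two properties.*

1. *It contains every homogeneous Taylor component at $x=0$ of $\hat N_b-\hat N_0$, for every $b\in[0,1]$.*
2. *If $Y\in\mathfrak h$ is supported in a compact set independent of $z$, then $e^Y$ is a limit of elements of $\mathcal G$, uniformly in $z$.*

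**Proof.** Consider curves $\phi_s$ of words (14) in one $\mathcal G_\sigma$, with fixed $b_i$, smooth $t_i(s)$, and $\phi_0=\mathrm{id}$. Let $\mathfrak h_0$ be the set of their velocities at $s=0$, and let $\mathfrak h$ be its closure.

Composing curves and rescaling $s$ shows that $\mathfrak h_0$ is a vector space. If $\phi_s$ has velocity $Y$ and $Y'\in\mathfrak h_0$, conjugation gives $\phi_s^*Y'\in\mathfrak h_0$. Differentiating gives $[Y,Y']\in\mathfrak h$. The bracket is continuous, so $\mathfrak h$ is a Lie algebra. Conjugation by $e^{t\hat N_1}$ maps $\mathcal G_\sigma$ into $\mathcal G_{\sigma+|t|}$ for small $t$. The same argument therefore gives $[\hat N_1,\mathfrak h]\subset\mathfrak h$.

We use the following continuation principle. Let $Y_s(z,x)$ be jointly real analytic for $s$ in an interval, and suppose that its $s$-derivatives of all orders $k\ge0$ at one point lie in $\mathfrak h$. Then every $Y_s$ lies in $\mathfrak h$. Indeed, a continuous linear functional $L$ on $\mathcal X$ is bounded by finitely many derivatives on a compact set. So $L(Y_s)$ is analytic in $s$, by the Cauchy estimates. If $L$ annihilates $\mathfrak h$, this function vanishes identically. The Hahn–Banach theorem gives the claim.

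The curves $e^{-s\hat N_1}e^{s\hat N_b}$ show that $\hat N_b-\hat N_1\in\mathfrak h$ for $b\in[1-\delta,1]$. Solutions of analytic differential equations are analytic in all their data, so continuation extends this to $b\in[0,1]$. Hence $Y=\hat N_b-\hat N_0\in\mathfrak h$. Writing $\hat N_0=\hat N_1+(\hat N_0-\hat N_1)$ also gives $[\hat N_0,\mathfrak h]\subset\mathfrak h$.

Since $\hat N_0(x)=x$, the space $\mathfrak h$ is invariant under the operator $\sum x_i\partial_i$. Continuation applied to $Y(e^sx)$ now gives $Y(rx)\in\mathfrak h$ for all $r>0$. Taking derivatives at $r=0$ proves part (1).

For part (2), fix a large ball containing the support of $Y$. Choose $Y'\in\mathfrak h_0$ close to $Y$ in $C^2$ on the doubled ball. On the first ball, $e^{Y'}$ exists and is $C^1$-close to $e^Y$. If $\phi_s$ has velocity $Y'$, then $(\phi_s,D\phi_s)$ is a smooth consistent one-step method for the equation of $Y'$ and its variational equation. Thus $(\phi_{1/k})^k\to e^{Y'}$ in $C^1$ on that ball, uniformly in $z$. Q.E.D.

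Write $\omega_k$ for the Taylor component of $\Omega$ of degree $k$. Since $\mathfrak h$ is closed, (5), (6) and Lemma A.5 give

$$Sv\in\mathfrak h,\qquad\omega_k\in\mathfrak h\quad(k\ge1).\tag{15}$$

### Proof of Lemma 2.1

Equation (4) follows from $\partial_bT_b=X_b\circ T_b$, which also gives $\partial_b\hat N_b=T_b^*(\partial_bN_b+[X_b,N_b])$. For the standard Gaussian prior,

$$N_0=x,\qquad\partial_bN_b|_{b=0}=\nabla U-Bx,\qquad X_0=\tfrac12Bx-\nabla U.$$

Substituting $[X_0,N_0]=X_0-(DX_0)x$ gives (5). In particular $S=(\nabla^2U-B)(0)$.

For any prior and $Q=0$, (3) shows that $y=\nabla V_b(x)$ satisfies

$$\dot y=\tfrac12\dot b\,BH_b^{-1}y+\dot\tau\,y+b(\nabla^2U-B)\dot x.\tag{16}$$

Take the standard Gaussian prior, $b=\lambda$, $\tau=0$ and $x(0)=0$. Then $y(0)=0$ and $\dot x(0)=-v$, so $y=-\frac12b^2Sv+O(b^3)$. Since $\hat N_b(0)=(I+O(b))y$, this proves (6). Q.E.D.

### Proof of Theorem 2.1

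Under (A1), each $\nabla V_b$ is a diffeomorphism of $\mathbb R^n$, and the last term of (16) vanishes. Put

$$R_b=\nabla V_b\circ T_b\circ(\nabla V_0)^{-1},\qquad G_b=\nabla U\circ(\nabla V_b)^{-1}.$$

Then $DG_b=BH_b^{-1}$ at the corresponding point, and

$$\partial_bR_b=F_b\circ R_b,\qquad F_b(y)=\tfrac12DG_b(y)y.\tag{17}$$

In particular $R_b(0)=0$. Write $\Phi_b=DR_b(0)$.

*Statement 4 implies 2, and 2 implies 1.* Let $\Lambda=\operatorname{diag}(t_jI)$. Then $BH_b^{-1}=(\Lambda-I)(I+b(\Lambda-I))^{-1}$, and (16) gives

$$y(\lambda)=e^\tau\big(I+b(\Lambda-I)\big)^{1/2}y(0).$$

So $T_\Gamma=(\nabla V_1)^{-1}\circ\Lambda^{1/2}\nabla V_0$ for every homotopy. The second implication is immediate.

*Statement 1 implies 3.* Let $y$ have the law $\mu=(\nabla V_0)_\#p_0$, whose density is continuous and positive. Use the path with vertices $(0,0),(0,\tau),(b,\tau),(b,0),(1,0)$, and put $r=e^\tau$. Its last segment acts by a fixed bijection. Hence the law of $r^{-1}R_b(ry)$ does not depend on $r$. Letting $r\to0$ identifies it as the law of $\Phi_by$.

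Thus $\Psi=\Phi_b^{-1}R_b$ preserves every dilate of $\mu$:

$$\mu(\Psi(u)/r)\,|\det D\Psi(u)|=\mu(u/r).$$

Letting $r\to\infty$ shows that $\det DR_b$ is constant in space. By Liouville's formula and (17), so is $\operatorname{div}F_b$. Now $2\operatorname{div}F_b=(1+y^T\nabla)\operatorname{div}G_b$, and therefore

$$\operatorname{div}G_b(y)=2\int_0^1(\operatorname{div}F_b)(sy)\,ds$$

is also constant in space. It equals $\operatorname{tr}(BH_b^{-1})=\partial_b\log\det H_b$. So the polynomial $b\mapsto\det H_b/\det H_0$ does not depend on $x$. This polynomial determines the eigenvalues of $H_0^{-1}H_1$.

*Statement 3 implies 4.* We use a nullity argument in the style of Hartman and Nirenberg [14]. Fix an eigenvalue $t$, and put $W=V_1-tV_0$ and $E(x)=\ker\nabla^2W(x)$. The dimension of $E(x)$ is constant, so its orthogonal projector $\Pi(x)$ is smooth. The eigenspaces of $H_0^{-1}H_1$ are $H_0$-orthogonal, the gaps between eigenvalues are constant, and $H_0\ge cI$. Hence there is $c'>0$ with

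$$|\nabla^2W(x)u|\ge c'\operatorname{dist}(u,E(x))\qquad\text{for all }x,u.\tag{18}$$

Any derivative $\Pi'$ of $\Pi$ is symmetric and satisfies $\Pi\Pi'\Pi=0$. It therefore vanishes as soon as $(I-\Pi)\Pi'=0$.

Differentiate $\nabla^2W\,\Pi=0$ and pair the result with $e\in E(x)$. This gives $\nabla^3W[u,e',e]=0$ for all $u$ and all $e'\in E(x)$. By the symmetry of $\nabla^3W$, differentiating the same identity in the direction $e$ gives $\nabla^2W\,\partial_e\Pi=0$. So $\partial_e\Pi=0$.

It follows that $\Pi$ is constant along the integral curves of each bounded field $e(x)=\Pi(x)a$, where $a$ is a fixed vector. These curves are the complete lines $x+se(x)$, and $\nabla W$ is constant on them. Differentiating $\nabla W(x+se(x))=\nabla W(x)$ in a direction $u$ gives

$$\nabla^2W(x+se(x))\,(u+s\,\partial_ue(x))=\nabla^2W(x)u,\qquad s\in\mathbb R.$$

By (18), the distance from $u+s\,\partial_ue(x)$ to $E(x)$ is bounded in $s$. Hence $(I-\Pi)\partial_u\Pi=0$, and $\Pi$ is constant.

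The eigenspaces are thus fixed subspaces that are $\nabla^2V_0(x)$-orthogonal for every $x$. In adapted coordinates $V_0=\sum\psi_j(x^j)$, and $V_1$ has the same Hessian as $\sum t_j\psi_j(x^j)$. This is (7). Q.E.D.

### Proof of Theorem 2.2

For Gaussian $p_0,p_1$ and $B=\nabla^2U$, every homotopy gives $\nu_\Gamma=p_1$ by [2, Theorem 2.2]. This proves sufficiency in both parts.

Conversely, suppose that $\nu_\Gamma=\nu$ for all homotopies. In Lemma A.2, take $\Gamma_-$ and $\Gamma_0$ constant at $(0,0)$. Along $\Gamma_0$, equation (2) is a Langevin equation that preserves $p_0$. Hence

$$(T_\Gamma)_\#p_0=\nu\qquad\text{for every homotopy }\Gamma.\tag{19}$$

(1) Now let $\Gamma_-$ be the segment from $(0,0)$ to $(0,\tau)$, and let $\Gamma_0$ be constant there. Put $\gamma=e^{-2\tau}$. Lemma A.2 and (19) show that $(e^{\tau N_0})_\#p_0$ is fixed by the time-one kernel of

$$dx=-\tfrac\gamma2Q\nabla V_0\,d\lambda+q\,dw.$$

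Two solutions driven by the same noise approach each other exponentially in the norm defined by $Q^{-1}$. So this kernel has a unique invariant law, namely the normalized $p_0^\gamma$.

The continuity equation in $\tau$ now says that $\gamma(2V_0-N_0^T\nabla V_0)+\operatorname{div}N_0$ is constant in $x$ for every $\gamma$. Subtract a constant so that $\min V_0=0$. Comparing two values of $\gamma$ and evaluating at the mode gives $N_0^T\nabla V_0=2V_0$.

Let $x(y)=(\nabla V_0)^{-1}(y)$ and $f(y)=V_0(x(y))$. Then $\nabla f=Dx(y)\,y$ and $y^T\nabla f=2f$. A smooth function that is homogeneous of degree two is a quadratic form, so $Dx(y)\,y=Ay$ for a constant matrix $A$. Integrating along rays gives $x(y)=x(0)+Ay$. Thus $p_0$ is Gaussian. By (19) and Theorem 2.1, so is $p_1$.

(2) By (4), the map $T_1e^{-(\tau+s)\hat N_0}e^{s\hat N_b}e^{\tau\hat N_0}$ is the map of a homotopy. By (19), $e^{-s\hat N_0}e^{s\hat N_b}$ therefore preserves $\mathcal N(0,r^2I)$ for every $r>0$. Differentiating at $s=0$, we see that $Y=\hat N_b-\hat N_0$ satisfies $\operatorname{div}Y=x^TY/r^2$ for every $r$. So $x^TY=0$, and hence $x^T\Omega=0$.

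Put $f=g-z-x^T\nabla g$. Then $x^T\nabla f=-x^T\nabla^2g\,x$, and (12) gives $x^T\Omega=-\frac12x^T\nabla(f^2)$. So $f^2$ is constant, and by continuity so is $f$. Therefore $g$ is affine along each ray from $0$, which means that $g(x)=g(0)+\nabla g(0)^Tx$. Q.E.D.

### Proof of Theorem 3.1

We first show that $\mathfrak h=\mathcal X$. Put $\mathfrak g_k=\mathfrak h\cap C(Z,\mathcal P_k)$ and $\mathfrak g=\bigoplus_k\mathfrak g_k$. We identify linear fields with matrices.

*Step 1: evaluation at each $z$ maps $\mathfrak g$ onto $\mathcal P$.* The image is a Lie algebra containing the fields (15). Since $[a,Sx]=Sa$, condition (i) gives all constant fields. The image is then closed under partial derivatives, so it contains the derivatives of order $k-1$ of each $\omega_k$. By analyticity, these matrices have the same span as the $D\Omega(x)$. Condition (ii) gives $\mathcal P_1$. By (iii), some $\omega_k$ with $k\ge3$ has nonzero divergence. Lemma A.4 applies.

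*Step 2: the functions $\operatorname{tr}L$, $L\in\mathfrak g_1$, separate the points of $Z$.* The Lie algebra $\mathcal P$ is simple: a nonzero ideal contains a nonzero constant field $a$, by differentiation, and $[a,\mathcal P]=\mathcal P$.

Fix $z\ne z'$. By Step 1, $\{Y_z:Y\in\mathfrak g,\ Y_{z'}=0\}$ is an ideal of $\mathcal P$. If it is all of $\mathcal P$, taking a component of degree one gives $L\in\mathfrak g_1$ with $L_z=I$ and $L_{z'}=0$, as required. The same applies with $z$ and $z'$ exchanged.

If both ideals vanish, then $Y_z\mapsto Y_{z'}$ is a degree-preserving automorphism of $\mathcal P$. Let $A$ be its action on constant fields. A homogeneous field of positive degree is determined by its brackets with constants. Induction on the degree therefore gives $Y_{z'}(Ax)=AY_z(x)$. By (15) and analyticity,

$$\Omega_{z'}(Ax)=A\Omega_z(x),\qquad S_{z'}v_{z'}=AS_zv_z=S_{z'}Av_z.$$

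Since $S_{z'}$ is invertible by (i), this contradicts (A4).

*Step 3: $\mathfrak g_k=C(Z,\mathcal P_k)$ for every $k$.* We use a trace identity from the theory of polynomial identities, which goes back to Razmyslov and Zubrilin. Let $\mathcal A$ be the associative algebra generated by $\mathfrak g_1$. Then $\mathcal A\mathfrak g_0\subset\mathfrak g_0$. With $m=n^2$, consider the Capelli polynomial

$$\mathcal F(A_1,\dots,A_m)=\sum_{\sigma}\operatorname{sgn}(\sigma)\,C_0A_{\sigma(1)}C_1\cdots A_{\sigma(m)}C_m,$$

where the sum is over permutations. It is alternating in $m$ arguments from an $m$-dimensional space, on which left multiplication by $L$ has trace $n\operatorname{tr}L$. Consequently

$$\sum_i\mathcal F(A_1,\dots,LA_i,\dots,A_m)=n(\operatorname{tr}L)\,\mathcal F(A_1,\dots,A_m).$$

Let $\mathcal M\subset\mathfrak g_0$ be the span of all $\mathcal F(A_1,\dots,A_m)a$ with $A_i,C_i\in\mathcal A$ and $a\in\mathfrak g_0$. It is stable under multiplication by $\operatorname{tr}L$ for $L\in\mathfrak g_1$. By Step 2 and the Stone–Weierstrass theorem, $C(Z)\mathcal M\subset\mathfrak g_0$.

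At any fixed $z$, Step 1 lets us take the $A_i$ to be the $m$ matrix units. We can take the $C_i$ to be matrix units for which only the identity permutation contributes, and so obtain any matrix unit as the value of $\mathcal F$. Thus the values of $\mathcal M$ at $z$ fill $\mathbb R^n$. A partition of unity gives $\mathfrak g_0=C(Z,\mathcal P_0)$.

Finally, $\mathfrak g_k$ contains $[c(z)e_i,Y]=c(z)\partial_iY$ for all $c\in C(Z)$ and $Y\in\mathfrak g_{k+1}$. Step 1 and a partition of unity give $\mathfrak g_k=C(Z,\mathcal P_k)$. Polynomial fields with continuous coefficients are dense in $\mathcal X$, so $\mathfrak h=\mathcal X$.

*Step 4: construction of the homotopy.* After an arbitrarily small reparametrization, $\Gamma_0$ has zero velocity at its ends. Apply Lemma A.3, with $D=\mathbb R^n$, to the continuous families $(T_1^{-1})_\#\nu_{\Gamma_0,z}$ and $(T_1^{-1})_\#\pi_z$. By Lemmas A.5 and A.1, the resulting composition can be replaced by an element $\phi\in\mathcal G$. This gives

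$$\sup_zTV\big((T_1\phi T_1^{-1})_\#\nu_{\Gamma_0,z},\ \pi_z\big)<\varepsilon/2.$$

Let $\Gamma_+$ be the loop with map $T_1\phi T_1^{-1}$, and let $\Gamma_-$ be constant. By Lemma A.2, $\Gamma^\eta$ has error below $\varepsilon$ for small $\eta$. It lies within $\varepsilon$ of $\Gamma_0$ if first $\delta$ and then $\eta$ are chosen small enough. Q.E.D.

### Proof of Theorem 3.2

Let $g^{[k]}$ be the Taylor component of $g$ of degree $k$, and put $e=g(0)-z$. By (5),

$$\omega_k=k\nabla\big(e^Tg^{[k+1]}\big)+\text{terms involving only }g^{[1]},\dots,g^{[k]}.\tag{20}$$

Consider four polynomials in the Taylor coefficients of $g-z$ of order at most four:

- $\det[Sv,\dots,S^nv]$;
- $\operatorname{tr}S$;
- the determinant of $n^2$ fixed Lie words in the matrices $S,D\omega_2(e_1),\dots,D\omega_2(e_n)$, regarded as vectors in $\mathbb R^{n^2}$;
- the sum of the squared coefficients of $\operatorname{div}\omega_3$.

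The direct computation in Section 4, with the other $d-1$ components of $g-z$ set to zero, shows that the first three are nonzero for suitable words. The fourth is nonzero by (20). Let $\Delta_0$ be their product. If $\Delta_0(g)\ne0$, then $O=\{z:\Delta_0(g-z)\ne0\}$ is open and has full measure, and (A3) holds on $O$.

Let $\mathcal J$ be the space of Taylor polynomials of $g$ of order $2d+3$. Consider triples $(g,z,z')\in\mathcal J\times\mathbb R^{2d}$ with distinct $z,z'\in O$. A matrix violating (A4) must send $S_z^iv_z$ to $S_{z'}^iv_{z'}$ for $0\le i<n$. These conditions define a matrix $A$ rationally in terms of $z$, $z'$ and the coefficients of order at most two. Let $\mathcal B$ be the semialgebraic set of those triples for which

$$A\omega_{k,z}(x)=\omega_{k,z'}(Ax),\qquad1\le k\le2d+2.\tag{21}$$

On $\mathcal B$, the vectors $e$ and $e'=g(0)-z'$ are linearly independent. Otherwise $e'=ce$ for a scalar $c$, so $S_{z'}=cS_z$. The two traces are equal and nonzero, which forces $c=1$ and $z=z'$.

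By (20) and this independence, equation (21) for $k\ge2$ confines $g^{[k+1]}$ to a proper affine subspace once $z$, $z'$ and the lower coefficients are fixed. There are $2d+1$ such values of $k$. Hence

$$\dim\mathcal B\le\dim\mathcal J+2d-(2d+1)<\dim\mathcal J.$$

The projection of $\mathcal B$ to $\mathcal J$ is therefore semialgebraic of positive codimension, and lies in the zero set of a nonzero polynomial $\Delta_1$. Put $\Delta=\Delta_0\Delta_1$. If $\Delta(g)\ne0$, then (A4) also holds on $O$.

The measurement has a density, so some compact $Z\subset O$ has probability above $1-\varepsilon/2$. The posteriors are $L^1$-continuous in $z$ by Scheffé's lemma. Theorem 3.1 with $\pi_z=p_{1,z}$ and accuracy $\varepsilon/2$ gives (8). Q.E.D.

### Proof of Theorem 3.3

We use the notation of (17). The prior is standard Gaussian, so $\hat N_b=(DR_b)^{-1}R_b$. Write

$$R_b(x)=\Phi_b\big(x+\chi_b(x)+O(|x|^3)\big),\qquad\chi_b\in\mathcal P_2.$$

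Then $\hat N_b=x-\chi_b+O(|x|^3)$, so $\chi_b\in\mathfrak h$. Let $x_b$ be the minimizer of $V_b$, and put $H=H_b(x_b)$. Since $H_b=I+bB$, the spatial differential of $BH_b^{-1}$ is $H_b^{-1}(dB)H_b^{-1}$. Comparing terms of degrees one and two in (17) gives

$$\partial_b\Phi_b=\tfrac12B(x_b)H^{-1}\Phi_b,\qquad\partial_b\chi_b(x)=\tfrac12\Phi_b^{-1}H^{-1}\nabla^3U(x_b)\big[H^{-1}\Phi_bx,\ H^{-1}\Phi_bx\big].\tag{22}$$

(1) We first construct one $U$ for which the $\chi_b$ span $\mathcal P_2$. Take

$$U=\tfrac12x^TB_0x-x_1+s\varphi(x),\qquad B_0=\operatorname{diag}(1,\dots,n),$$

where $\varphi$ is a polynomial times $e^{-|x|^2}$. For small $s$, (A1) holds. At $s=0$ we have $x_b=\frac b{1+b}e_1$, $H=I+bB_0$ and $\Phi_b=H^{1/2}$. With these values, (22) gives

$$\lim_{s\to0}s^{-1}\partial_b\chi_b=(I+bB_0)^{-1}\nabla c_b,\qquad c_b(x)=\tfrac16\nabla^3\varphi(x_b)\big[H^{-1/2}x,H^{-1/2}x,H^{-1/2}x\big].$$

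By the Cauchy determinant, the matrices $(I+bB_0)^{-1}$ for any $n$ distinct values of $b$ span the diagonal matrices. The fields $(\partial_ic)e_i$, with $c$ a cubic form, span $\mathcal P_2$. We can therefore choose, one element at a time, a basis of $\mathcal P_2$ of the form $(I+b_jB_0)^{-1}\nabla c^j$ with distinct $b_j$. Hermite interpolation at the distinct points $x_{b_j}$ gives $\varphi$ with $c_{b_j}=c^j$. For small $s\ne0$, the $\chi_b$ then span $\mathcal P_2$.

By analyticity in $b$, finitely many of the derivatives $\partial_b^k\chi_b|_{b=0}$ form a basis in this example. For general $U$, their determinant is a polynomial in the derivatives of $U$ at $0$. This follows from $H_0=I$ and

$$\partial_b^k\hat N_b\big|_{b=0}=\big(\partial_b+[X_b,\cdot\,]\big)^kN_b\big|_{b=0}.$$

Whenever this polynomial is nonzero, $\mathcal P_2\subset\mathfrak h$. By Lemma A.4 and polynomial approximation, $\mathfrak h$ contains every smooth field that vanishes near $0$. Repeat Step 4 of the proof of Theorem 3.1 with the connected set $D=\mathbb R^n\setminus\{0\}$.

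(2) Every $T_\Gamma$ is increasing, and by (16) it sends $0$ to $x^*$. So $\nu_\Gamma$ gives mass $1/2$ to $(-\infty,x^*]$. This proves the lower bound in (9). If $U'''\equiv0$, both sides of (9) vanish. Assume from now on that $U'''\not\equiv0$.

Let $\Sigma=\{k\ge1:x^{k+1}\in\mathfrak h\}$. By (5), $\Omega=-\frac12x^2U'''$. The function $U''$ is bounded and nonconstant, so it is not a polynomial. By (15), $\Sigma$ is infinite. If $k<l$ are in $\Sigma$, repeated brackets with $x^{k+1}$ give $l+jk\in\Sigma$ for all $j\ge0$. By polynomial approximation,

$$x^{l+1}f(x^k)\in\mathfrak h\qquad\text{for every smooth }f.\tag{23}$$

Suppose that $\Sigma$ contains an odd $k$. Then (23) includes every smooth field with compact support in $\mathbb R\setminus\{0\}$. Let $\pi$ be $p_1$ rescaled to have mass $1/2$ on each side of $x^*$. Lemma A.3 on each half-line, followed by Step 4, shows that $\pi$ is a limit of output laws. The distance $TV(\pi,p_1)$ equals the right side of (9).

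Suppose instead that all elements of $\Sigma$ are even. Then the derivatives of $U$ at $0$ of odd order at least three vanish. Also $\chi_b=0$, so (22) gives $U'''(x_b)=0$ for all $b$. The zeros of $U'''$ are isolated, so $x_b\equiv0$ and $U'(0)=0$. Hence $U$ is even, $T_1$ is odd, and the right side of (9) is zero.

In this case (23) includes every odd smooth field with compact support in $\mathbb R\setminus\{0\}$. Apply Lemma A.3 on $(0,\infty)$ to the normalized restrictions of the even densities $p_0$ and $(T_1^{-1})_\#p_1$, and extend the fields oddly. Step 4 shows that $p_1$ is a limit of output laws. Q.E.D.
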